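# NATURAL SELECTION AMONG ALL TURING MACHINES: Convergence to Nash Equilibrium in Generic Games

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper studies selection in populations that every Turing machine eventually enters, in arbitrary order. A round of play ends after a long enough silence, and a machine is removed only if it fails too often to answer. Neither entry nor removal depends on payoffs. For one fixed schedule of birth weights and failure allowances, play converges to the set of Nash equilibria in every generic $N$-player game with rational payoffs. This holds from every initial population and under any Lipschitz monotonic selection dynamics. The process is deterministic, uses no oracle, and can be run with the date as the only public information. In a generic game every equilibrium, pure or mixed, is a possible limit. Convergence can fail if rounds wait for every machine to halt, and it can fail if silent machines are never removed.

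JEL Classification: C72, C73, D83.

Keywords: Evolution, Nash Equilibrium, Turing Machines, Mutual Simulation.

## 1. Introduction

### 1.1. Motivation

The evolutionary argument for Nash equilibrium is that behaviour which is not a best reply will be displaced. When the competing types are fixed actions the argument fails, because displacement can go round in circles. Anderlini and Sabourian (1995), henceforth AS, proposed that the fault lies in the poverty of the set of types. If types are algorithms, a rich population should contain a 'smart' one which simulates the system and always plays a best reply. Since its frequency cannot exceed one, opportunities for profit must run out.

There are two obstacles. The first is that the simulation is circular. The machine built in Lemma 1 of AS computes current play, which requires running all the machines present. Once it is itself present, it calls itself on the same input and does not halt. That construction therefore cannot meet their support conditions. Nor is it enough to let the machine solve for its own action, since a rich population also contains machines which simulate *it* and then respond.

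The second obstacle is that the machines which always halt cannot be listed effectively. AS conjecture that no computable birth process in their model supplies all the smart types (their footnote 14). They leave open whether another treatment of non-halting machines would change matters (their footnote 12).

The underlying question thus remains. If all algorithms compete, with no help for well-behaved ones, does selection produce Nash equilibrium? We show that, under suitable rules for machines which do not answer, it does so in every generic game. Nothing below relies on the theorems of AS.

### 1.2. Earlier Models

Standard dynamics on actions can cycle (Shapley 1964, Hofbauer and Sigmund 2003). They can even eliminate every action used in a correlated equilibrium (Viossat 2008). Hart and Mas-Colell (2003) give a general impossibility result for uncoupled dynamics on the space of mixed actions. Stahl (1993), Germano (2007) and Mohlin (2012) study selection among more elaborate rules, but do not obtain general convergence to equilibrium.

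Convergence is known when behaviour is prescribed. Foster and Young (2006) and Germano and Lugosi (2007) give randomized rules for all players to follow. Wang (2026) constructs continuous updates from the payoff table. Schipper (2015) shows that far-sighted players have an incentive to abandon uncoupled rules which lead to equilibrium. In our model no rule is prescribed, and every computable deviation is eventually tried.

Reflective oracles resolve mutual simulation by giving machines access to a non-computable fixed point (Fallenstein, Taylor and Christiano 2015, Leike, Taylor and Fallenstein 2016, Wyeth et al. 2025). In the market of algorithms of Garrabrant et al. (2016), a market maker computes the fixed point. Oesterheld (2019) and Cooper, Oesterheld and Conitzer (2024) design simulating programs which halt against suitably restricted opponents. Here the machines are ordinary and unrestricted, and the environment solves no fixed point problem. We know of no earlier general convergence theorem in such a setting.

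Several devices are borrowed. The use of a bounded frequency to limit profits is from AS. The rule for closing a round adapts the proof of the Trakhtenbrot–Borodin gap theorem (Borodin 1972). We treat frequencies as wealth, as do Blume and Easley (1992), and use a portfolio generated by a concave function, as in Fernholz (2002). Convergence of frequencies is deduced by the upcrossing argument of martingale theory, in the trading form used by Garrabrant et al.

### 1.3. Outline of Model and Results

At each date a new machine founds a small lineage in every population. All machines then run in parallel. The round closes when none has halted for a long time, and those still running take a default action. A lineage is removed when its accumulated failures exceed an allowance. Later lineages are born smaller and have larger allowances. A machine which always answers in time is never removed, however badly it plays.

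The main result, Theorem 2, is that play approaches the set of Nash equilibria. It rests on Theorem 1, which shows that failures die out and that the population settles down. Theorem 3 shows that in generic games no equilibrium can be excluded. Theorems 4 and 5 show that neither the closing rule nor the removal rule can simply be dropped.

The proof turns on a machine which we call the *sentinel*. It faces a dilemma. If it waits to see what everyone does, any tiny mutant can make it fail. If it ignores tiny mutants, they can coordinate and grow, as in the secret handshake of Robson (1990). The sentinel therefore commits its members gradually, holding back a reserve proportional to the mass which has not yet answered. The existence of a quasi-strict equilibrium lets it do this with bounded total loss. It also makes a few members copy each younger lineage, so that none can grow large without pushing the sentinel's frequency above one. Younger lineages then stay too small to exhaust its allowance, while older ones have too little allowance of their own to do so.

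Section 2 fixes conventions and Section 3 describes the model. Sections 4 and 5 state the results, and Section 6 concludes. Appendix A lists the outside results we use. Appendices B and C contain the proofs.

## 2. Machines and Running Times

Machines are deterministic Turing machines, and need not halt. A machine which halts on every input is *total*. We use two elementary facts. First, $m$ steps of any machine can be simulated in time polynomial in $m$ and in the lengths of its program and input. Second, adding unreachable states to a machine yields infinitely many *copies* with the same outputs and running times.

Rational numbers are coded as pairs of binary integers. A set or map is *semialgebraic* if it, or its graph, is defined by a finite Boolean combination of polynomial inequalities with rational coefficients. All norms are $\ell^1$ norms, and $|v|$ is the sum of the coordinates of a non-negative vector $v$.

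## 3. The Model

### 3.1. The Game and the Selection Dynamics

The game $\Gamma$ has $N\ge2$ players. Player $i$ has a finite set $\mathcal A_i=\{1,2,\dots\}$ of at least two actions and a rational payoff function $\pi_i$, extended multilinearly. Let $\Delta_i$ be the set of mixed actions and $\Delta=\prod_i\Delta_i$. There is one population for each player. When the action frequencies are $Q\in\Delta$, members of population $i$ who play $a$ grow at rate $G_i(a,Q)$. We extend $G_i$ linearly in its first argument.

ASSUMPTION 1 *(Selection): Each $G_i(a,\cdot)$ is Lipschitz, exceeds $-1$, and is rational at rational points. For every $Q$ we have $G_i(Q_i,Q)=0$, and the actions which maximize $G_i(\cdot,Q)$ are exactly the best replies to $Q_{-i}$.*

The last requirement is weaker than monotonicity in payoffs. An example is the replicator dynamics $G_i(a,Q)=\lambda[\pi_i(a,Q_{-i})-\pi_i(Q)]$, with $\lambda>0$ small and rational.

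### 3.2. Lineages and Rounds

Dates are $t=t_0,t_0+1,\dots$, with $t_0\ge1$. At date $t$ population $i$ consists of *lineages* $k=1,\dots,t$. Each carries a machine and has a frequency $P^t_{ik}$. It is *alive* if this frequency is positive. An *initial condition* consists of $t_0$, arbitrary machines for the first $t_0$ lineages of each population, and arbitrary rational frequency vectors.

At date $t$ each live lineage is divided afresh into $t^2$ equal *cohorts*, which allows a deterministic machine to mix. Cohort $u$ of lineage $k$ in population $i$ runs its machine on the input $(i,k,u,\zeta^t)$, where $\zeta^t$ is a public signal. An output which is not an action is read as action 1. All computations advance one step per *tick*. The signal and an integer $\nu_t$, which sets the minimum length of the round, are specified in Section 3.4.

DEFINITION 1 *(Closing Rule): The cutoff at date $t$ is the least integer $n\ge\nu_t$ such that no computation halts at a tick in $(n,2^n]$. The round closes at tick $2^n$. A cohort which has halted plays its output. Any other cohort is said to fail, and plays action 1.*

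There are finitely many computations, so the cutoff exists. It is found simply by running them.

The *tally* $\sigma^t_{ik}(m)$ is the vector giving, for each action, the fraction of the lineage's cohorts which have output it by tick $m$. Let $\mathbf e_a$ be the unit vector of action $a$, and put

$$f^t_{ik}(m)=1-|\sigma^t_{ik}(m)|,\qquad \hat\sigma^t_{ik}(m)=\sigma^t_{ik}(m)+f^t_{ik}(m)\,\mathbf e_1 .$$

We omit $m$ when it is the cutoff. Thus $f^t_{ik}$ is the lineage's failure rate and $\hat\sigma^t_{ik}$ is its play. We set $f^t_{ik}=0$ if the lineage is not alive. Action frequencies and growth rates are

$$Q^t_i=\sum_kP^t_{ik}\hat\sigma^t_{ik},\qquad g^t_{ik}=G_i(\hat\sigma^t_{ik},Q^t).$$

### 3.3. Birth, Removal and the Overall Dynamics

A *birth sequence* is a sequence of machines $(x_k)$. For $k>t_0$, lineage $k$ of every population is born at date $k$ and carries $x_k$. The sequence is *complete* if every Turing machine occurs in it.

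Lineage $k$ has a rational *birth weight* $b_k\in(0,2^{-k}]$ and an integer *allowance* $\tau_k\ge1$.

DEFINITION 2 *(Overall Dynamics): Lineage $k$ of population $i$ is removed at the end of date $t$ if $\sum_{u\le t}f^u_{ik}>\tau_k$. Its frequency is zero from then on. For the other lineages $k\le t$, and for the newborn,*

$$P^{t+1}_{ik}=\frac{(1+g^t_{ik})P^t_{ik}}{Z^t_i},\qquad P^{t+1}_{i,t+1}=\frac{b_{t+1}}{Z^t_i},$$

*where $Z^t_i$ makes the frequencies sum to one.*

It follows that

$$0<Z^t_i\le1+b_{t+1},\qquad \sum_tf^t_{ik}\le2\tau_k. \tag{1}$$

Write $\beta_k=\log(1/b_k)$ and $T_k=\tau_1+\dots+\tau_{k-1}$.

ASSUMPTION 2 *(Schedule): As $k\to\infty$, $\;T_k/\tau_k\to0$ and $k^2\tau_k\beta_{k-1}/\beta_k\to0$.*

One schedule which serves for all games is $\tau_k=k!$ and $b_k=2^{-2^{k^3}}$.

### 3.4. Information and Computability

The *history* $h^t$ lists the machines, birth weights and allowances of the lineages born so far, and their frequencies at the start of each date up to $t$. It contains neither the payoff table nor any action taken at $t$.

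ASSUMPTION 3 *(Information): The integer $\nu_t$ is at least $t$ and at least the length of $\zeta^t$. Some machine, the decoder, computes $h^t$ from $\zeta^t$ in time polynomial in $\nu_t$.*

The simplest case is *public history*, in which $\zeta^t=h^t$ and $\nu_t$ is its length. Much less information will do.

REMARK 1 *(The Date Suffices): Suppose that $G$, the schedule and the birth sequence are computable. Then $\nu_t$ can be chosen so that Assumption 3 holds with $\zeta^t=t$ and the whole system is computable.*

PROOF: Fix a program which computes $h^{t+1}$ from $(h^t,\nu_t)$ by carrying out round $t$. It halts, because the round closes. Let $\nu_{t_0}=t_0$, and let $\nu_{t+1}-\nu_t$ be the number of steps this program takes. The decoder starts from the initial condition and iterates the program while counting steps. It reaches $h^t$ in time polynomial in $\nu_t$. Q.E.D.

Assumptions 1–3 are maintained from now on.

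## 4. Stability Results

### 4.1. Preliminaries

An equilibrium is *quasi-strict* if every pure best reply has positive probability. Let $J$ be a proper subset of the players, possibly empty. Call a profile $(z_j)_{j\in J}$ of mixed actions *insulated* if it is an equilibrium among the players in $J$ whatever pure actions the other players take.

DEFINITION 3 *(Admissible Games): A game is admissible if every insulated profile is pure and is part of a quasi-strict equilibrium of the game.*

For $J=\emptyset$ this says that a quasi-strict equilibrium exists.

LEMMA 1 *(Genericity): (a) For given action sets, all games outside a closed set of payoffs of Lebesgue measure zero are admissible. (b) A two-player game is admissible unless some action is a best reply to every opposing action without being strictly dominant.*

PROOF: See Appendix B.

The closing rule lets a machine respond to every answer that counts, even if the machines it is watching are also watching it.

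DEFINITION 4 *(Plans): Consider data consisting of $h^t$, a pair $(i,k)$, and the tallies at ticks $0,\dots,m$ of all live lineages, in all populations, whose number is not $k$. A plan assigns to these data a vector $v(m)\in\mathbb R_+^{\mathcal A_i}$ with $|v(m)|\le1$. Each coordinate must be non-decreasing in $m$, and the integers $\lfloor t^2v(m)(a)\rfloor$ must be computable in time polynomial in the length of the data.*

LEMMA 2 *(Implementation): For every plan there are a machine and a date $t_1$, depending only on the plan and the decoder with its time bound, with the following property. At any date $t\ge t_1$, with cutoff $n$, a live lineage carrying a copy of the machine has tally*

$$\sigma^t_{ik}(a)=t^{-2}\lfloor t^2v(n)(a)\rfloor\qquad\forall\,a\in\mathcal A_i .$$

PROOF: See Appendix B.

There is no paradox here. Two plans which wait for each other may both leave cohorts uncommitted, and those cohorts fail.

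### 4.2. Safe Replies

Suppose that one machine controls a share $s_i$ of each population $i$, and that the action masses of everyone else are $y_i$. Then $s_i=1-|y_i|$, and $y$ lies in the compact set

$$\mathcal Y=\{y: y_i\in\mathbb R_+^{\mathcal A_i},\ |y_i|\le1\ \ \forall\, i\}.$$

If the machine plays $w\in\Delta$, its growth rate in population $i$ is

$$\gamma_i(y,w)=G_i\big(w_i,(y_j+s_jw_j)_{j=1}^N\big).$$

Fix $\kappa\ge2$ such that $2/\kappa\le1+G_i(a,Q)\le\kappa/2$ everywhere. Let $\ell(\gamma)=\min\{\gamma/\kappa,\kappa\gamma\}$, which discounts gains and magnifies losses.

DEFINITION 5 *(Safety): The profile $w$ is safe at $y$ if $\sum_i\ell(\gamma_i(y,w))\ge0$.*

Best replies jump as $y$ varies, so they cannot be committed to gradually. Safe replies can locally be chosen to vary in a Lipschitz way.

LEMMA 3 *(Safe Replies): Let $\Gamma$ be admissible. There are rationals $\delta,L>0$ and a finite list of semialgebraic $L$-Lipschitz maps $\Phi$, each from a relatively open subset of $\mathcal Y$ into $\Delta$, such that $\Phi(y)$ is always safe at $y$. Every closed ball of radius $\delta$ in $\mathcal Y$ lies in the domain of one of these maps.*

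PROOF: See Appendix B.

If every population contains others, the machine can imitate them. If it has some populations to itself, it can move those at no cost and try to profit in the rest. When this is impossible, the play of the rest is insulated. The machine then plays a quasi-strict equilibrium and offsets small deviations within its support. This is where the existence of equilibrium enters the argument.

### 4.3. The Sentinel

Fix a date and a lineage number $k\ge2$, and drop the superscript $t$. Put $\rho_j=1/(j^2\tau_j)$ and

$$\theta_{ij}=\rho_j\frac{P_{ij}}{b_j+P_{ij}}\ \ (j>k),\qquad\theta_{ij}=0\ \ (j<k),\qquad\theta_i=\sum_{j\ne k}\theta_{ij}\le\tfrac12 .$$

A fraction $\theta_{ij}$ of lineage $k$ will copy lineage $j$. Counting these members with the lineage they copy, define

$$y_i(m)=\sum_{j\ne k}(P_{ij}+P_{ik}\theta_{ij})\hat\sigma_{ij}(m),\qquad r(m)=\sum_i\sum_{j\ne k}(P_{ij}+P_{ik}\theta_{ij})f_{ij}(m).$$

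Thus $r(m)$ is the mass still to be heard from, and $1-|y_i(m)|=P_{ik}(1-\theta_i)$. For $m'\ge m$,

$$\|y(m')-y(m)\|\le2\,[r(m)-r(m')]. \tag{2}$$

Let $m_0$ be the first tick with $r(m_0)\le\delta/2$, or $\infty$ if there is none. Let $\Phi$ be the first map of Lemma 3 whose domain contains the closed $\delta$-ball around $y(m_0)$. By (2), $y(m)$ stays in that ball. Set $c_i(m)=0$ for $m<m_0$, and

$$c_i(m)(a)=\max\{0,\ \Phi_i(y(m))(a)-2Lr(m)\}\qquad\text{for } m\ge m_0 .$$

DEFINITION 6 *(Sentinel): The sentinel is the machine which implements the plan*

$$v(m)=\sum_{j>k}\theta_{ij}\sigma_{ij}(m)+(1-\theta_i)\,c_i(m).$$

This is indeed a plan. By (2), any fall in $\Phi_i(y(m))(a)$ is covered by the fall in $2Lr(m)$, so $c_i$ is non-decreasing. Choosing $\Phi$ and rounding $v(m)$ take polynomially many tests of fixed semialgebraic conditions at rational points. Each takes polynomial time by Theorem A.3.

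LEMMA 4 *(Containment): Let $\Gamma$ be admissible. There is a $k_0$, depending only on $\Gamma$, $G$, the schedule and the sentinel with its date $t_1$, such that the following holds for $k\ge \max\{k_0,t_0\}$. Suppose that at date $k$, in every population, lineage $k$ carries a copy of the sentinel and has frequency at least $b_k/2$. Then these lineages are never removed, and*

$$P^t_{ij}\le\sqrt{b_j}\qquad\forall\,i,\ \ \forall\,t\ge j>k. \tag{3}$$

PROOF: See Appendix B.

Nothing is assumed about the other machines. Let $F_t=\sum_i\sum_kP^t_{ik}f^t_{ik}$ be the total mass which fails at date $t$.

THEOREM 1 *(Stability): Let $\Gamma$ be admissible and the birth sequence complete. From any initial condition, $\sum_tF_t<\infty$, the total mass removed is finite, and the distribution of lineages in each population converges in norm to a probability distribution.*

PROOF: See Appendix B.

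Bounded total death, which AS assume, is here a conclusion.

## 5. The Limit Points of Play

### 5.1. Nash Equilibria

Once failures have died out, a small late lineage can afford to wait for nearly everyone else. It then sees current play almost exactly, and can exploit any recurring departure from equilibrium. This gives the main result.

THEOREM 2 *(Convergence to Nash Equilibrium): Let $\Gamma$ be admissible. For every complete birth sequence and every initial condition, the distance from $Q^t$ to the set of Nash equilibria of $\Gamma$ tends to zero. In particular, if the equilibrium is unique then $Q^t$ converges to it.*

PROOF: See Appendix B.

The statement concerns actual play at every late date. No time average is taken and no dates are excepted. Moreover, a single effective list of all machines serves for every admissible game and every selection dynamics.

In a generic game all equilibria are isolated and quasi-strict. The next result therefore shows that no refinement of Nash equilibrium can be substituted in Theorem 2.

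THEOREM 3 *(Every Equilibrium Occurs): Let $\Gamma$ be admissible, let history be public, and let $Q^*$ be an isolated quasi-strict equilibrium. There is an initial condition from which $Q^t\to Q^*$ for every complete birth sequence.*

PROOF: See Appendix B.

This includes mixed equilibria of index $-1$, which are unstable for the usual dynamics on actions (Demichelis and Ritzberger 2003).

### 5.2. Two Counterexamples

Suppose first that, as in AS, only total machines are allowed and each round waits for all of them. Consider Shapley's game, in which both players have three actions. Player 1 earns 1 if $a_2=a_1$, player 2 earns 1 if $a_2=a_1+1$ modulo 3, and all other payoffs are zero. The game is admissible, and its unique equilibrium $Q^*$ is uniform.

THEOREM 4 *(Waiting for Everyone): Take Shapley's game, the replicator dynamics with rational $\lambda\in(0,1)$, and public history. Let the initial machines be total, and let each round last until all computations halt. Every sequence of total machines is a subsequence of a birth sequence of total machines for which $\|Q^t-Q^*\|\ge1/10$ infinitely often.*

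PROOF: See Appendix C.

Hence even the presence of all total machines does not ensure convergence. Suppose next that the closing rule is kept but that nobody is removed.

THEOREM 5 *(No Removal): Take the $2\times2$ game in which both players earn 1 if their actions differ and 0 otherwise, the replicator dynamics with $\lambda=1/2$, and public history. Suppose that lineages are never removed. There is an initial condition such that, for every birth sequence, both populations put weight at least $7/8$ on action 1 at a set of dates of positive lower density.*

PROOF: See Appendix C.

This game is also admissible, and such play is bounded away from its equilibria.

## 6. Concluding Remarks

### 6.1. Extensions and Limitations

Completeness is used only to ensure that copies of any given machine are born simultaneously in all populations at arbitrarily late dates. This holds almost surely if each population draws its mutants independently over time, and independently of the others, from a fixed distribution with full support. The convergence results therefore cover blind random mutation.

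There are two main limitations. We do not know whether Theorem 2 holds for games which are not admissible. Also, the birth weights fall extremely fast, rounds may be extremely long, and no rate of convergence is obtained.

### 6.2. The Role of Failure

It is natural to regard a machine which does not answer as a defect to be excluded from the model. Theorem 4 shows the cost of doing so: an incumbent which always answers can be simulated and exploited by a newcomer. The ability to withhold an answer protects incumbents. By Theorem 5, however, it also protects bad ones if silence is never punished. A finite allowance separates the two cases, because a population at a quasi-strict equilibrium needs only a small reserve to defend itself against a small mutant.

## APPENDIX A

THEOREM A.1 *(Harsanyi 1973): For given finite action sets and Lebesgue almost all payoffs, the game has finitely many equilibria and all of them are quasi-strict.*

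THEOREM A.2 *(Norde 1999): Every finite two-player game has a quasi-strict equilibrium.*

THEOREM A.3 *(Tarski–Seidenberg; see Bochnak, Coste and Roy 1998): A set defined by a first-order formula over the ordered field of reals, with rational coefficients, is semialgebraic. If it is non-empty it contains a point with algebraic coordinates. If it has measure zero, so has its closure.*

In particular, membership of a rational point in a fixed set of this kind is decided in polynomial time, by evaluating finitely many fixed polynomials.

## APPENDIX B

In the dynamic arguments, $C$ and the constants implicit in $O(\cdot)$ depend only on $\Gamma$, $G$, the maps of Lemma 3 and the schedule. The value of $C$ may change from line to line.

PROOF OF LEMMA 1: (a) Fix a non-empty proper set $J$ and two distinct pure profiles $a,a'$ of the other players. These induce two games among $J$, whose payoffs are disjoint sets of coordinates. By Theorem A.1 the first almost always has finitely many equilibria. For a given non-pure one to be an equilibrium of the second, the payoffs of the second must satisfy a non-trivial linear equation. By Fubini's theorem, in almost every game all insulated profiles are pure.

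For almost all payoffs, moreover, no player has a tie between two pure outcomes. Likewise $\Gamma$, and each game obtained by fixing pure actions of some players, has a quasi-strict equilibrium. A pure insulated profile $z$ then consists of strict best replies whatever the others do. Together with a quasi-strict equilibrium of the game obtained by fixing $z$, it forms a quasi-strict equilibrium of $\Gamma$. So the inadmissible games form a null set. By Theorem A.3 its closure is null.

(b) For $J=\emptyset$ use Theorem A.2. For $J=\{j\}$, an insulated mixed action uses only actions which are best replies to everything. By hypothesis it is then a strictly dominant action. Let the opponent mix over all best replies to it. Q.E.D.

PROOF OF LEMMA 2: Each cohort decodes $h^t$ and then works in stages $m=0,1,\dots$. At stage $m$ it simulates up to tick $m$ all cohorts of the live lineages whose number is not $k$, and computes the integers $\lfloor t^2v(m)(a)\rfloor$. Starting from zero, each unit increase in the integer for $a$ assigns $a$ to the lowest-numbered unassigned cohort, with actions taken in order. All cohorts compute the same assignments. A cohort halts and outputs its action when it is assigned one.

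There are at most $Nt^3$ computations to simulate. By Assumption 3 there is a polynomial $p$ such that stage $m$ ends by tick $p(\max\{m,\nu_t\})$. We may take $p$ increasing. Choose $t_1$ so that $p(n)\le2^n$ for all $n\ge t_1$.

Let $t\ge t_1$ and let $n\ge\nu_t\ge t$ be the cutoff. A cohort assigned by stage $n$ halts by tick $2^n$, so its answer counts. Any other cohort runs for more than $n$ ticks, because each stage takes at least one. It cannot halt in $(n,2^n]$, so it fails. Q.E.D.

PROOF OF LEMMA 3: It suffices to find a semialgebraic Lipschitz safe map near each $y^\circ\in\mathcal Y$. We can then restrict each map to an open ball with rational centre and radius containing $y^\circ$, take a finite subcover, and obtain $\delta$ from Lebesgue's covering lemma.

Let $J=\{j:y^\circ_j\ne0\}$, and let $z_j=y_j^\circ/|y_j^\circ|$ for $j\in J$. Write $Q_i=y_i+s_iw_i$.

*Case 1: $J$ contains every player.* Take $w_i=y_i/|y_i|$. Then $Q_i=w_i$, so every $\gamma_i$ is zero.

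*Case 2: $J$ is proper and $z$ is not insulated.* There are a pure profile $a$ of the players outside $J$, and a player $j\in J$, such that $z_j$ is not a best reply to $(a,z_{J\setminus j})$. Let $w_j$ be a best reply to this profile, and let $w$ agree with the profile elsewhere. At $y^\circ$ we have $Q_i=w_i$, and so $\gamma_i=0$, for all $i\ne j$. Since $Q_j$ gives positive weight to an action which is not a best reply, Assumption 1 gives $\gamma_j>0$. Thus $\sum_i\ell(\gamma_i)>0$. By continuity, a fixed rational profile close to $w$ is safe throughout a neighbourhood of $y^\circ$.

*Case 3: $J$ is proper and $z$ is insulated.* Then $z$ is pure and is part of a quasi-strict equilibrium $Q^*$. By Theorem A.3 we may take $Q^*$ algebraic. Split $y_i=y_i^{\rm in}+y_i^{\rm out}$ into its parts on and off the support of $Q_i^*$. Put $o_i=|y_i^{\rm out}|$ and $o=\sum_io_i$, and note that $o=0$ at $y^\circ$. Define

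$$w_j=z_j\quad(j\in J),\qquad w_i=\frac{(1-o_i)Q^*_i-y_i^{\rm in}}{s_i}\quad(i\notin J).$$

Near $y^\circ$ this is a semialgebraic Lipschitz map into $\Delta$, because $y_i$ is small for $i\notin J$. For every player, $Q_i=(1-o_i)Q_i^*+y_i^{\rm out}$. Hence $\|Q-Q^*\|=2o$.

By quasi-strictness and Assumption 1, $G_i(\cdot,Q^*)$ is zero on the support of $Q_i^*$ and negative off it. So there are $c,C>0$ such that, near $y^\circ$, we have $|G_i(a,Q)|\le Co$ on the support and $G_i(a,Q)\le-c$ off it. The identity $G_i(Q_i,Q)=0$ gives

$$(1-o_j)\gamma_j\ge c\,o_j\quad(j\in J),\qquad s_i\gamma_i\ge c\,o_i-C|y_i|\,o\quad(i\notin J).$$

We may assume $s_i\ge1/2$ for $i\notin J$. The function $\ell$ is increasing, and $\ell(p-q)\ge p/\kappa-\kappa q$ for $p,q\ge0$. Therefore

$$\sum_i\ell(\gamma_i)\ge o\Big(\frac c\kappa-2\kappa C\sum_{i\notin J}|y_i|\Big),$$

which is non-negative near $y^\circ$. Q.E.D.

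PROOF OF LEMMA 4: Take $k_0\ge\max\{2,t_1\}$. By Assumption 2 we may also suppose that, for all $j\ge k_0$,

$$\beta_j\ge\beta_{j-1},\qquad T_j\le\tau_j,\qquad\beta_j\ge2j^2\tau_j .$$

The last inequality gives $\sqrt{b_j}\le2/\beta_j\le\rho_j$. For $t\ge k$ define

$$E_t=t^{-2}+\sum_i\Big[\sum_{j<k}f^t_{ij}+\sum_{k<j\le t}(P^t_{ij}+\rho_j)f^t_{ij}\Big].$$

*Step 1: One round.* Suppose that lineage $k$ is alive in every population at date $t$. Evaluate $y$, $r$ and $c_i$ at the cutoff, and note that $r\le E_t$. There is a profile $w$, safe at $y$, with $\|w_i-c_i\|\le Cr$ for all $i$. Indeed, if $m_0$ has been reached, take $w=\Phi(y)$; the map $\Phi$ is the same in all populations. If not, then $r>\delta/2$ and any safe $w$ will do.

Lemma 2 now gives

$$f_{ik}\le CE_t \tag{B.1}$$

and, since the map $\sigma\mapsto\hat\sigma$ is affine,

$$\hat\sigma_{ik}=\sum_{j>k}\theta_{ij}\hat\sigma_{ij}+(1-\theta_i)w_i+O(E_t).$$

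Hence $Q_i=y_i+s_iw_i+O(E_t)$, where $s_i=1-|y_i|$. Put $\bar g_i=\sum_{j>k}\theta_{ij}g_{ij}$. As $G$ is Lipschitz,

$$g_{ik}=\bar g_i+(1-\theta_i)\gamma_i(y,w)+O(E_t).$$

Both $1+g_{ik}$ and $1+\bar g_i$ lie in $[2/\kappa,\kappa/2]$. The difference of their logarithms is therefore $(g_{ik}-\bar g_i)/\xi_i$ for some $\xi_i$ in this interval. Since $(1-\theta_i)/\xi_i\in[1/\kappa,\kappa]$, the difference is at least $\ell(\gamma_i(y,w))-CE_t$. By safety,

$$\sum_i\big[\log(1+g_{ik})-\log(1+\bar g_i)\big]\ge-CE_t. \tag{B.2}$$

*Step 2: A potential.* Let

$$V^t_i=\log P^t_{ik}-\sum_{k<j\le t}\rho_j\log\Big(1+\frac{P^t_{ij}}{b_j}\Big).$$

Suppose that lineage $k$ survives date $t$ in every population. We follow the effects on $V_i$ of selection, removal, birth and normalization in turn.

Selection raises the first term by $\log(1+g_{ik})$. It raises the sum by

$$\sum_{k<j\le t}\rho_j\log\Big(1+\frac{P_{ij}}{b_j+P_{ij}}\,g_{ij}\Big)\le\log(1+\bar g_i),$$

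where we use Jensen's inequality and $\sum_{j>k}\rho_j\le1$. Removal can only lower the sum. Birth raises it by $\rho_{t+1}\log2$.

Finally, all frequencies are divided by $Z=Z_i^t$. If $Z\le1$, the first term rises by $\log(1/Z)$ and the sum rises by no more than this. If $Z>1$, the sum does not rise, and by (1) the first term falls by at most $b_{t+1}$. With (B.2), we obtain

$$\sum_i(V_i^{t+1}-V_i^t)\ge-CE_t-N(b_{t+1}+\rho_{t+1}). \tag{B.3}$$

*Step 3: Induction.* We show that at each date $t\ge k$ lineage $k$ is alive in every population and the bounds (3) hold. This is true at $t=k$. Suppose it is true at dates $k,\dots,t$. Then $P^u_{ij}\le\rho_j$ for $j>k$ at those dates, so (1) gives

$$\sum_{u=k}^tE_u\le\sum_{u\ge k}u^{-2}+N\Big(2T_k+\sum_{j>k}4\rho_j\tau_j\Big)\le CT_k .$$

By (B.1), the accumulated failures of lineage $k$ are at most $CT_k$. This is less than $\tau_k$ if $k_0$ is large enough, so the lineage survives date $t$.

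We may therefore sum (B.3) over the dates $k,\dots,t$. Since $V_i^k\ge-\beta_k-\log2$ and $T_k\le\beta_k$,

$$\sum_iV_i^{t+1}\ge-C\beta_k .$$

Every term which makes up the left-hand side is non-positive. Hence $\rho_j\log(1+P^{t+1}_{ij}/b_j)\le C\beta_k$ for each $i$ and each $j$ with $k<j\le t+1$. It follows that

$$P^{t+1}_{ij}\le\exp\big(-\beta_j+Cj^2\tau_j\beta_{j-1}\big)\le\exp(-\beta_j/2),$$

where the last step holds for large $k_0$ by Assumption 2. None of the requirements on $k_0$ depends on $t$, so the induction is complete. Q.E.D.

PROOF OF THEOREM 1: By completeness, a copy of the sentinel is born at some date $k>\max\{k_0,t_0\}$. By (1) its frequency is then at least $b_k/2$, so (3) holds. Therefore

$$\sum_tF_t\le2N\Big(\sum_{j\le k}\tau_j+\sum_{j>k}\rho_j\tau_j\Big)<\infty .$$

Each lineage is removed at most once, and for $j>k$ its mass after selection is at most $\kappa\sqrt{b_j}$. So the total mass removed is finite.

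We next record a fact which is also used for Theorem 2. Say that lineage $l$ of population $i$ *imitates* if its plan, from some tick no later than the cutoff, is

$$v(m)=\frac{1}{1-P_{il}}\sum_{j\ne l}P_{ij}\sigma_{ij}(m).$$

(Set $v=0$ if $P_{il}=1$.) By Lemma 2 its play is within $O(t^{-2})$ of the mean play of the others, and hence of $Q_i$. Since $G_i(Q_i,Q)=0$, an imitating lineage with $P_{il}\le1/2$ satisfies

$$g^t_{il}=O(t^{-2}),\qquad f^t_{il}\le2F_t+|\mathcal A_i|\,t^{-2}. \tag{B.4}$$

Now suppose that $\liminf_tP^t_{ij}<\alpha<\alpha'<\limsup_tP^t_{ij}$ for some rationals $\alpha,\alpha'$. Call a date $t$ *active* if, at some date $u\le t$ when lineage $j$ existed, $P^u_{ij}\le\alpha$, and $P_{ij}$ has stayed below $\alpha'$ from $u$ to $t$. Consider the plan which in population $i$ sets $v(m)=\sigma_{ij}(m)$ at active dates and imitates at the others.

Take a lineage $l>\max\{j,k\}$ carrying a copy of the corresponding machine. Its failure rate is at most $f^t_{ij}+2F_t+|\mathcal A_i|t^{-2}$, a summable sequence which does not depend on $l$. For large $l$ its total failures are below one, so it is never removed.

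At an inactive date its frequency is multiplied by at least $(1-Ct^{-2})/(1+b_{t+1})$. At an active date the ratio $P_{il}/P_{ij}$ is multiplied by $1+O(t^{-2})$. There are infinitely many maximal runs of active dates, and over each of them $P_{ij}$ is multiplied by at least $\alpha'/\alpha$. So $P^t_{il}$ is unbounded, which is impossible.

Each $P^t_{ij}$ therefore converges. The summable bound (3) gives convergence in norm, and the limit has mass one. Q.E.D.

PROOF OF THEOREM 2: As $\Delta$ is compact, it suffices to show that every limit point $\bar Q$ of $Q^t$ is an equilibrium. Suppose that one is not. By Assumption 1, $G_i(a,\bar Q)>0$ for some $i$ and $a$. Choose a rational $Q^\circ\in\Delta$, a rational $\varepsilon\in(0,1/2)$ and $c>0$ such that

$$\|\bar Q-Q^\circ\|<2\varepsilon,\qquad G_i(a,Q)\ge c\ \text{ whenever }\ \|Q-Q^\circ\|\le6\varepsilon .$$

Consider the following plan for lineage $l$ of population $i$. Keep $v=0$ until the first tick $m$ at which

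$$\sum_{i'}\sum_{j\ne l}P_{i'j}f_{i'j}(m)\le\varepsilon .$$

At that tick form the vectors $q_{i'}=\sum_{j\ne l}P_{i'j}\sigma_{i'j}(m)$. If $\|q-Q^\circ\|\le4\varepsilon$, set $v=\mathbf e_a$ from then on. Otherwise imitate. In the other populations the plan is arbitrary.

Let $k$ be as in the proof of Theorem 1. Choose a lineage $l>k$ carrying a copy of the corresponding machine, so late that Lemma 2 applies and

$$N\sqrt{b_l}\le\varepsilon,\qquad\sum_{t\ge l}\big(2F_t+|\mathcal A_i|t^{-2}\big)\le\varepsilon .$$

At every date $t\ge l$ we have $F_t\le\varepsilon$, so the plan makes its choice by the cutoff. By (B.4) the lineage is never removed from population $i$.

Answers are never withdrawn, so $Q^t\ge q$ in every coordinate. The mass missing from $q$ is at most $\varepsilon+\sum_{i'}P_{i'l}\le2\varepsilon$, by (3). Thus $\|Q^t-q\|\le2\varepsilon$.

If the lineage plays $a$, it follows that $\|Q^t-Q^\circ\|\le6\varepsilon$, and its growth rate is at least $c$. It does play $a$ whenever $\|Q^t-Q^\circ\|\le2\varepsilon$, which happens infinitely often. At all other dates its growth rate is at least $-Ct^{-2}$. Since

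$$P^{t+1}_{il}\ge P^t_{il}\,\frac{1+g^t_{il}}{1+b_{t+1}},$$

its frequency tends to infinity. This is a contradiction. Q.E.D.

PROOF OF THEOREM 3: An isolated equilibrium is algebraic, by Theorem A.3. Put first in the list of Lemma 3 the map which Case 3 constructs from $Q^*$ at $y^\circ=0$. Shrink $\delta$ so that the domain of this map contains the closed $2\delta$-ball around $0$.

Start at a large date $t_0=k$, with lineage $k$ carrying the resulting sentinel and having frequency one in every population. Under public history, $k_0$ depends neither on the birth sequence nor on the initial condition. By Lemma 4, at every date and tick,

$$r(m)\le\|y(m)\|\le N\sum_{j>k}2\rho_j\le2N/k .$$

For large $k$ the sentinel therefore has $m_0=0$ and always uses the first map. Step 1 of the proof of Lemma 4, in which now $E_t=O(1/k)$, gives $\|Q^t-Q^*\|\le C/k$ for all $t$. Take $k$ so large that no other equilibrium is this close to $Q^*$, and apply Theorem 2. Q.E.D.

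## APPENDIX C

PROOF OF THEOREM 4: Suppose that the machines of lineages $1,\dots,K$ have been chosen and are total. We construct a total machine $x$ such that, if all later lineages carry $x$, then $\|Q^t-Q^*\|\ge1/10$ at some date $t>K$. This is enough: append $x$ until that date, append the next machine of the given sequence, and repeat.

Machine $x$ has the first $K$ machines of each population built in. It runs their cohorts and finds their mean play $z_i$ and their total frequency $1-e_i$. It calculates on the assumption that all other lineages act as it does, so that playing $w$ yields $Q_i=(1-e_i)z_i+e_iw_i$. On inputs for which these quantities are undefined it outputs 1.

If some pure profile $w$ yields $\|Q-Q^*\|\ge1/10$, it plays the first such profile. Suppose that none does. Comparing two pure actions shows that $e_i<1/10$. Also $\|z-Q^*\|<1/10$, because $z$ is a convex combination of the nine resulting values of $Q$. Let

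$$d_1=(2,-1,-1)/12,\qquad d_2=(1,1,-2)/12,$$

so that $\pi_1(d_1,d_2)=\pi_2(d_1,d_2)=1/48$. The four profiles $w_i=z_i+\epsilon_id_i$, with $\epsilon_i=\pm1$, lie in $\Delta$. They give $x$ the growth rates

$$g_i=\epsilon_i\alpha_i+\epsilon_1\epsilon_2\eta_i,\qquad\eta_i=\lambda(1-e_i)e_{3-i}/48,$$

where $\alpha_i$ does not depend on the signs. Put $\eta=\eta_1+\eta_2$. Then $\lambda(e_1+e_2)/60\le\eta\le1/8$.

Some choice of signs gives $(1+g_1)(1+g_2)\ge1+\eta/2$. If $\alpha_1\alpha_2\ge-\eta/2$, this is because the average of the product over the two choices with $\epsilon_1=\epsilon_2$ is $(1+\eta_1)(1+\eta_2)+\alpha_1\alpha_2$. Otherwise $|\alpha_1|+|\alpha_2|\ge\sqrt{2\eta}\ge4\eta$. Taking $\epsilon_i$ to be the sign of $\alpha_i$ then gives

$$(1+|\alpha_1|-\eta_1)(1+|\alpha_2|-\eta_2)\ge(1-\eta)(1+4\eta)\ge1+\eta/2 .$$

Machine $x$ plays the first such profile, rounded to multiples of $t^{-2}$. It is total.

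Suppose that $x$ never finds a suitable pure profile. Nobody is removed, and births only increase $e_i$. So at each date $\log(e_1e_2)$ rises by at least

$$\log\big(1+\lambda(e_1+e_2)/120\big)-Ct^{-2}.$$

Hence $e_1e_2$ is bounded away from zero. The first term is then also bounded away from zero, and $\log(e_1e_2)\to\infty$. This is impossible. Q.E.D.

PROOF OF THEOREM 5: Let $e^t=2-P^t_{11}-P^t_{21}$ be the total frequency of the lineages other than lineage 1, and put $R_t=\frac14-e^t-2^{1-t}$.

Lineage 1 follows this plan in both populations. Keep $v=0$ until, in some population $i$, the other lineages have output action 2 with total mass at least $R_t/2$. Then, for the least such $i$ at that tick, play action 1 in population $i$ and action 2 in the other population. Call the date *triggered* if this happens by the cutoff. Start at a date $t_0\ge\max\{4,t_1\}$ with lineage 1 at frequency one, so that $R_{t_0}>0$.

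Suppose that $R_t>0$. Lineage 1 then has frequency above $3/4$ in each population. At a triggered date its action is better than the alternative by at least $1/2$ in both populations. Its growth rate is at least $R_t/8$ in population $i$ and is non-negative in the other. Selection therefore lowers $e^t$ by at least $3R_t/32$.

At an untriggered date lineage 1 fails and plays action 1. Action 2 has mass below $R_t/2$ in each population, so both growth rates of lineage 1 are at least $-R_t/4$. Selection raises $e^t$ by at most $R_t/2$.

Births raise $e^t$ by at most $2b_{t+1}\le2^{-t}$, which is offset by the fall in $2^{1-t}$. Hence $R_{t+1}\ge\frac{35}{32}R_t$ at triggered dates and $R_{t+1}\ge\frac12R_t$ at the others. In particular $R_t$ stays positive. Since $R_t\le1/4$, the untriggered dates have positive lower density. At each of them action 2 has mass below $1/8$ in both populations. Q.E.D.
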